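# The Price of Infeasibility in Constrained Contextual Bandits with Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for constrained contextual bandits (CCB) take for granted that the constraints can be met, even when an adversary picks the contexts. We drop this assumption. Our benchmark violates the constraints as little as possible at each context and, subject to that, earns the most. We determine the minimax trade-off between regret and excess violation up to universal constants. With $K$ actions, $T$ rounds and an online regression oracle of error $U$, the smallest excess violation compatible with regret of order $R\ge\sqrt{KUT}$ is $\Theta(T\sqrt{KU/R})$. If the unavoidable violation is known to total at most $B\ge\sqrt{KUT}$, the answer is $\Theta(\min\{\ell B,\,T\sqrt{KU/R}\})$, where $\ell$ is the least positive integer with $(2+\ell B^2/(KUT))^\ell\ge T/R$. The upper bounds follow from one regret decomposition inequality, which holds although the learner cannot observe its excess violation. With several conflicting constraints, the optimal exponent of $T$ is $2/3$, $4/5$ or $1$, according to whether they are relaxed uniformly, by least squares or by priority.

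## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, takes an action and observes the reward of that action alone. In the constrained version (CCB), actions also have unknown costs that must stay within a budget. A treatment has side effects, an advertisement spends money, and a model's response carries a safety risk.

Research on CCB with regression oracles has advanced by removing assumptions. Slivkins et al. (2023) needed a known Slater margin, and Guo and Liu (2024) removed it for stochastic contexts. Sarkar and Sinha (2026) allowed adversarial contexts. They organized their results around a hierarchy of feasibility assumptions and a single regret decomposition inequality. Pandit et al. (2026) obtained cancellation-free bounds under a known margin.

All these results assume that the benchmark satisfies a known budget. With adversarial contexts this is hard to justify. For some patients every treatment exceeds the toxicity limit, and the learner does not know who they are. It should then exceed the limit by as little as possible and still serve the patient well. The closest existing guarantee is the knapsack bound of Sarkar and Sinha. It requires non-negative costs and a known bound $B$ on the benchmark's total cost, and it pays $B\log T$.

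Virtual queues do not apply directly. A queue fed with raw costs grows linearly on an infeasible instance. One would like to subtract the least attainable cost, but that is the cost of an action the learner may almost never play. Explore-then-commit fails too, because the adversary can change the contexts once exploration ends.

We give an optimal reduction to regression that needs no feasibility assumption. Our contributions are as follows.

- **A regret decomposition without a queue.** Let $\mathsf{ECV}_T$ be the violation in excess of the unavoidable amount. For every $R\ge\sqrt{KUT}$, Algorithm 1 satisfies
$$\mathsf{Regret}_T+\frac{R}{904\,KUT}\,\mathsf{ECV}_T^2\le 11R .$$
Both metrics can therefore be made $O((KU)^{1/3}T^{2/3})$, with no cancellation across rounds. The algorithm also adapts optimally to how sensitive the reward is to the budget.

- **The trade-off for a given infeasibility budget.** Given a bound $B\ge\sqrt{KUT}$ on the unavoidable violation, we prove matching upper and lower bounds in $T,K,U,R$ and $B$. At square-root regret, the factor multiplying $B$ is of order $\log T/\log\log T$ when $B\approx\sqrt T$. It is a constant when $B\ge T^{1/2+c}$.

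- **Robustness costs even on feasible instances.** In our lower bounds, the large violation occurs on a feasible instance. Hence any learner with violation $\tilde O(\sqrt T)$ on all feasible instances has regret $\tilde\Omega(T)$ on an instance that misses feasibility by only $\tilde O(T^{-1/2})$ per round.

- **Conflicting constraints.** We determine the optimal per-constraint guarantee under three standard ways of resolving conflicts.

Appendix A compares these results with earlier work.

## 2 Problem Formulation

On round $t\in[T]$, an adaptive adversary reveals a context $x_t$. The learner chooses $p_t\in\Delta_K$ and draws $a_t\sim p_t$. It observes a reward in $[-1,1]$ and a cost vector in the unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$.

**Assumption 1 (Realizability).** Given the past, $x_t$ and $a_t$, the reward and the cost have means $f^\star(x_t,a_t)$ and $g^\star(x_t,a_t)$. The functions $f^\star$ and $g^\star$ belong to known classes $\mathcal F$ and $\mathcal G$.

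Violation is measured by a known convex, 1-Lipschitz function $\psi:\mathbb R^d\to\mathbb R_+$ with $\psi(0)=0$. The main case is a single constraint, with $d=1$ and $\psi(u)=u_+=\max(u,0)$. For $p\in\Delta_K$, put
$$F_t(p)=\sum_a p(a)f^\star(x_t,a),\qquad \bar g_t(p)=\sum_a p(a)g^\star(x_t,a),\qquad G_t(p)=\psi(\bar g_t(p)).$$
Thus $F_t$ is linear, and $G_t$ is convex with values in $[0,1]$.

### 2.1 Online Regression Oracle

Before the learner acts, an oracle supplies predictions $\hat f_t(a)$ and $\hat g_t(a)$ in the same ranges as the rewards and costs. They define $\hat F_t$ and $\hat G_t$ as above. Let
$$\mathcal E_t(p)=\sum_a p(a)\Big[(\hat f_t(a)-f^\star(x_t,a))^2+\|\hat g_t(a)-g^\star(x_t,a)\|^2\Big].$$
We assume that, for a known $U\ge1$, with probability at least $1-\zeta$,
$$\sum_{t=1}^T\mathcal E_t(p_t)\le U. \tag{1}$$
This is the usual high-probability guarantee, whereas Sarkar and Sinha assume its version in expectation. For finite classes and fixed $d$, exponential weights gives $U=O(\log(|\mathcal F||\mathcal G|/\zeta))$ (Foster and Rakhlin, 2020). All our upper bounds hold deterministically on the event (1).

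By the Lipschitz property and Jensen's inequality, every $p$ satisfies
$$|\hat F_t(p)-F_t(p)|\le\sqrt{\mathcal E_t(p)},\qquad |\hat G_t(p)-G_t(p)|\le\sqrt{\mathcal E_t(p)}. \tag{2}$$

### 2.2 The Offline Benchmark

**Definition 2 (Least-violating benchmark).** The unavoidable violation on round $t$ is $b_t=\min_pG_t(p)$. The benchmark plays
$$\mu_t\in\arg\max\{F_t(p):G_t(p)=b_t\}.$$
An instance is *feasible* if $b_t=0$ for all $t$.

This benchmark is a stationary policy and always exists. On a feasible instance it is the best policy that is feasible in expectation on every round, which is the main benchmark of Sarkar and Sinha.

### 2.3 Performance Metrics

Write $r_t(p)=F_t(\mu_t)-F_t(p)$ and $v_t(p)=G_t(p)-b_t\ge0$. The regret and the *excess cumulative violation* are
$$\mathsf{Regret}_T=\sum_{t=1}^Tr_t(p_t),\qquad \mathsf{ECV}_T=\sum_{t=1}^Tv_t(p_t).$$
For a single constraint, the signed sum of mean costs is at most $\sum_tb_t+\mathsf{ECV}_T$.

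Regret can be negative, because violation can buy reward. The next definition measures how much it can buy.

**Definition 3 (Sensitivity).** Let $\omega:\mathbb R_+\to[0,2]$ be concave and non-decreasing. An instance has *modulus* $\omega$ if $-r_t(p)\le\omega(v_t(p))$ for all $t$ and $p$. For a regret target $R$, put
$$s_\omega=\sup\{s\ge0:\ \omega(s)\ge Rs^2/(KU)\}.$$

Every instance has modulus $\omega\equiv2$. For $\psi(u)=\max_i(u_i)_+$, a Slater margin $\epsilon$ gives the modulus $\min\{2,2s/\epsilon\}$. Indeed, a distribution with violation $s$ becomes feasible once weight $s/(s+\epsilon)$ is moved to the Slater point.

## 3 Preliminaries

Fix a round and drop the index $t$. For a price $\theta\ge0$, define the surrogate rewards $L_\theta=F-\theta G$ and $\hat L_\theta=\hat F-\theta\hat G$. We use the log-barrier form of inverse gap weighting (Foster and Rakhlin, 2020; Foster et al., 2020), with exploration that grows with the price.

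**Definition 4.** For $\gamma,\lambda>0$, let $\mathsf{IGW}_\gamma(\lambda)$ be the maximizer over $\Delta_K$ of the concave function
$$\hat L_\lambda(p)+\frac{\lambda^2}{\gamma}\sum_a\log p(a).$$

**Lemma 5.** Let $q=\mathsf{IGW}_\gamma(\lambda)$, let $\mu\in\Delta_K$ be arbitrary, and put $\chi=\sum_a\mu(a)/q(a)$. For every $\theta\ge0$,
$$\hat L_\lambda(\mu)-\hat L_\lambda(q)\le\frac{\lambda^2}{\gamma}(K-\chi), \tag{3}$$
$$L_\theta(\mu)-L_\theta(q)\le\hat L_\theta(\mu)-\hat L_\theta(q)+\frac{\lambda^2}{2\gamma}\chi+\frac{4\gamma(1+\theta^2)}{\lambda^2}\mathcal E(q). \tag{4}$$

*Proof.* Consider the derivative at $q$ in the direction $\mu-q$. For $\hat L_\lambda$ it is at least $\hat L_\lambda(\mu)-\hat L_\lambda(q)$, by concavity. For $\sum_a\log p(a)$ it equals $\chi-K$. Optimality of $q$ gives (3).

Both $\mathcal E(\mu)$ and $\mathcal E(q)$ are at most $\chi\mathcal E(q)$. By (2), the true and estimated differences in (4) differ by at most $2(1+\theta)\sqrt{\chi\mathcal E(q)}$. Now apply the AM–GM inequality and $(1+\theta)^2\le2(1+\theta^2)$. ∎

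## 4 A Regret Decomposition Inequality without a Queue

> **Algorithm 1.** Parameters: $\gamma,\eta>0$. Put $\kappa=K/\gamma$ and $\lambda_j=2^j\sqrt{\gamma\eta}$ for $j\ge0$. On each round:
>
> 1. Receive the context and the predictions. Let $q_j=\mathsf{IGW}_\gamma(\lambda_j)$.
> 2. Select an index $j\ge0$ that minimizes $\hat G(q_j)+24\kappa\lambda_j$.
> 3. If $j=0$, set $p=q_0$. Otherwise set
> $$p=(1-\beta)q_j+\beta q_{j-1},\qquad \beta=\frac{6\kappa\lambda_j}{\hat G(q_{j-1})-\hat G(q_j)}.$$
> 4. Draw an action from $p$ and pass the observation to the oracle.

If the selected index is $j\ge1$, comparing it with $j-1$ gives
$$\hat G(q_{j-1})-\hat G(q_j)\ge12\kappa\lambda_j. \tag{5}$$
Hence $0<\beta\le1/2$ and $\lambda_j\le1/(12\kappa)$. With our parameter choices, each round therefore requires $O(\log T)$ convex programs over $\Delta_K$ and one oracle update.

The idea is as follows. Exploring at price $\lambda$ costs about $\kappa\lambda^2$ in reward. Step 2 accepts a higher price only if it lowers the estimated violation enough. In that case $q_{j-1}$ violates more than necessary and earns extra reward in return, and Step 3 uses that reward to pay for the exploration. Both distributions in (5) are played, so the oracle's error controls the comparison. The algorithm never estimates $b_t$.

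**Lemma 6.** For all predictions and all $\theta\ge0$, the distribution $p$ of Algorithm 1 satisfies
$$r(p)+\theta v(p)\le K\eta+5\Big(\gamma+\frac1\eta\Big)\mathcal E(p)+\theta^2\Big(\frac{210K}{\gamma}+\frac{16\,\mathcal E(p)}{\eta}\Big). \tag{6}$$

**Derivation.** Let $\mu$ be the benchmark, so that $r(q)+\theta v(q)=L_\theta(\mu)-L_\theta(q)$ for every $q$. Put $\Gamma=\gamma+1/\eta$, and note that $\gamma/\lambda_i^2\le1/\eta$ for every $i$. Lemma 5 with $\theta=\lambda=\lambda_i$ gives
$$r(q_i)+\lambda_iv(q_i)\le\kappa\lambda_i^2+4\Gamma\mathcal E(q_i). \tag{7}$$
From now on, $j$ is the selected index, $q=q_j$ and $\lambda=\lambda_j$.

### 4.1 The Selected Distribution at Other Prices

Let $i>j$. By (3) and the selection rule,
$$\begin{aligned}\hat L_{\lambda_i}(q_i)-\hat L_{\lambda_i}(q)&=\hat L_\lambda(q_i)-\hat L_\lambda(q)+(\lambda_i-\lambda)\big(\hat G(q)-\hat G(q_i)\big)\\&\le\kappa\lambda^2+24\kappa(\lambda_i-\lambda)^2\le24\kappa\lambda_i^2 .\end{aligned}$$
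Adding (3) for $q_i$, we obtain
$$\hat L_{\lambda_i}(\mu)-\hat L_{\lambda_i}(q)\le25\kappa\lambda_i^2. \tag{8}$$

Given $\theta\ge\lambda$, choose $i$ with $2\theta\le\lambda_i<4\theta$. Then $\theta=(1-\alpha)\lambda+\alpha\lambda_i$ with $0\le\alpha\le\theta/\lambda_i\le1/2$. The surrogate is affine in the price, so we may average (3) and (8) with weights $1-\alpha$ and $\alpha$:
$$\hat L_\theta(\mu)-\hat L_\theta(q)\le\kappa\lambda^2-\frac{\lambda^2}{2\gamma}\chi+100\kappa\theta^2 .$$
The term in $\chi$ cancels the one in (4). Therefore
$$r(q)+\theta v(q)\le\kappa\lambda^2+100\kappa\theta^2+4\Big(\Gamma+\frac{\theta^2}{\eta}\Big)\mathcal E(q). \tag{9}$$
For $0\le\theta\le\lambda$, inequality (9) follows from (7) and $v(q)\ge0$. So (9) holds for every $\theta\ge0$. If $j=0$, then $\kappa\lambda^2=K\eta$ and (6) follows.

### 4.2 Paying for Exploration

Suppose $j\ge1$. Put $q'=q_{j-1}$, $D=G(q')-G(q)$ and $\mathcal E=\mathcal E(p)$. By the definition of $\beta$, the bound (2), $\beta\le1-\beta$ and Jensen's inequality,
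$$|\beta D-6\kappa\lambda|\le\beta\sqrt{\mathcal E(q')}+(1-\beta)\sqrt{\mathcal E(q)}\le\sqrt{\mathcal E}. \tag{10}$$
The benchmark minimizes $G$, so $v(q')\ge D$. Thus (7) gives
$$r(q')\le\kappa\lambda^2+4\Gamma\mathcal E(q')-\lambda D/2 .$$

Convexity gives $v(p)\le v(q)+\beta D$. With $\theta'=\theta/(1-\beta)\le2\theta$, it follows that
$$r(p)+\theta v(p)\le(1-\beta)\big[r(q)+\theta'v(q)\big]+\beta r(q')+\theta\beta D .$$
Apply (9) at price $\theta'$, together with the bound on $r(q')$:
$$r(p)+\theta v(p)\le\kappa\lambda^2+4\Gamma\mathcal E+200\kappa\theta^2+\frac{16\theta^2\mathcal E}{\eta}+\Big(\theta-\frac\lambda2\Big)\beta D .$$
By (10), the last term is at most $6\kappa\theta\lambda-3\kappa\lambda^2+(\theta+\lambda/2)\sqrt{\mathcal E}$. Since $1/\kappa\le\gamma$, the AM–GM inequality gives
$$6\kappa\theta\lambda\le\kappa\lambda^2+9\kappa\theta^2,\qquad (\theta+\lambda/2)\sqrt{\mathcal E}\le\kappa\theta^2+\kappa\lambda^2+\gamma\mathcal E .$$
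The terms in $\kappa\lambda^2$ cancel, and (6) follows. ∎

### 4.3 Summing over Rounds

Fix $R\ge\sqrt{KUT}$ and take $\gamma=R/U$ and $\eta=R/(KT)$. Sum (6), and use (1) and $KUT/R\le R$. For all $\theta\ge0$ simultaneously,
$$\mathsf{Regret}_T+\theta\,\mathsf{ECV}_T\le11R+226\,\theta^2KUT/R .$$
The algorithm does not depend on $\theta$, so we may optimize $\theta$ in hindsight. This gives the **regret decomposition inequality**
$$\boxed{\ \mathsf{Regret}_T+\frac{R}{904\,KUT}\,\mathsf{ECV}_T^2\le11R.\ } \tag{11}$$

## 5 Performance Bounds

For $B\ge0$, let $\ell$ be the least positive integer such that
$$\Big(2+\frac{\ell B^2}{KUT}\Big)^{\ell}\ge\frac TR. \tag{12}$$

**Theorem 7 (Upper bounds).** Let $\sqrt{KUT}\le R\le T$. On the event (1), the following hold for any adaptively chosen contexts. Parts (a)–(c) use Algorithm 1 with $\gamma=R/U$ and $\eta=R/(KT)$.

**(a) No feasibility assumption:**
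$$\mathsf{Regret}_T\le\sum_t\big(r_t(p_t)\big)_+\le11R,\qquad \mathsf{ECV}_T\le109\,T\sqrt{KU/R}.$$

**(b) Unknown sensitivity:** If the instance has modulus $\omega$, then
$$\mathsf{ECV}_T=O\big(\sqrt{KUT}+Ts_\omega\big).$$
Under an unknown Slater margin $\epsilon$, this is $O(\sqrt{KUT}+KUT/(\epsilon R))$.

**(c) Non-negative regret:** If $\mathsf{Regret}_T\ge0$, then $\mathsf{ECV}_T\le100\sqrt{KUT}$.

**(d) Known infeasibility budget:** If $\sum_tb_t\le B$ for a known $B$, then Algorithm 2 of Appendix B achieves
$$\mathsf{Regret}_T\le29R,\qquad \mathsf{ECV}_T=O\big(\ell B+\sqrt{\ell KUT}\big).$$

The lower bounds apply to every learner, whether or not it uses an oracle.

**Theorem 8 (Lower bounds).** Consider a single constraint. Let $K\ge3$, $U=\ln N$ and $\sqrt{KUT}\le R\le T/2$. In each case below there is a family of instances with one known reward function and $|\mathcal G|\le N$ that has the following property. If a learner has $\mathsf{Regret}_T\le R$ with probability at least $0.9$ on every instance of the family, then on some *feasible* instance of the family the stated bound holds with probability at least $0.6$.

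**(a)** Let $B\ge\sqrt{KUT}$ and $U\ge100\,\ell\ln T$. All instances satisfy $\sum_tb_t\le B$, and
$$\mathsf{ECV}_T\ge\tfrac1{192}\min\big\{\ell B,\ T\sqrt{KU/R}\big\}.$$

**(b)** Let $Ts_\omega\ge16\sqrt{KUT}$ and $U\ge100\ln T$. All instances have modulus $\omega$, and
$$\mathsf{ECV}_T\ge Ts_\omega/512 .$$

These families admit an oracle with error $O(\ln N)$ at constant confidence. Rescaling $R$ or $U$ by a constant changes $\ell$ and $s_\omega$ by at most a constant factor. So, once $R$ exceeds a constant multiple of $\sqrt{KUT}$, the two theorems match up to universal constants throughout the range of Theorem 8.

Taking $B=T$ imposes no restriction on the instance and gives $\ell=1$. Suppressing $K$ and $U$, the optimal pairs (regret, excess violation) then run from $(T^{1/2},T^{3/4})$ through $(T^{2/3},T^{2/3})$ to $(T,T^{1/2})$. Taking $R=T/\operatorname{polylog}T$ and $B=T\sqrt{KU/R}$ gives the robustness statement of the introduction. All mean costs in the hard instances are non-negative, so allowing cancellation across rounds does not help.

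We prove Theorem 7(a)–(c) here. The remaining proofs are in Appendices B and C.

**Proof of Theorem 7(a)–(c).** At $\theta=0$, the right side of (6) is non-negative and sums to at most $11R$. This proves the regret bound. Substituting $\mathsf{Regret}_T\ge-2T$ in (11) gives $\mathsf{ECV}_T^2\le904\cdot13\,KUT^2/R$, which proves (a). Substituting $\mathsf{Regret}_T\ge0$ proves (c).

For (b), let $s=\mathsf{ECV}_T/T$. Jensen's inequality gives $-\mathsf{Regret}_T\le T\omega(s)$, so (11) yields
$$\frac{Rs^2}{904KU}\le\frac{11R}{T}+\omega(s).$$
If the first term on the right is the larger, then $s=O(\sqrt{KU/T})$. Otherwise, by concavity,
$$\frac{Rs^2}{KU}\le1808\,\omega(s)\le1808^2\,\omega(s/1808).$$
Hence $s\le1808\,s_\omega$. ∎

## 6 Conclusion

A constrained learner facing adversarial contexts can match the least-violating policy without knowing whether its constraints are satisfiable. It needs only online regression, and a single inequality yields the optimal trade-off. The price is a violation that can be polynomially larger than $\sqrt T$, even on instances that turn out to be feasible.

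Our benchmark is defined context by context and cannot move budget between rounds. Our lower bounds require $\ln|\mathcal G|$ to be at least of order $\ell\ln T$. We leave open whether the factor $\ell$ is necessary for i.i.d. contexts.

## Appendix A: Related Works

**Long-term constraints.** Sinha and Vaze (2024) bound the sum of the regret and a convex function of the violation. Sarkar and Sinha (2026) bring this method to CCB, and (11) is modeled on their inequality. Yu et al. (2026) obtain square-root rates in online convex optimization without Slater's condition, but with a feasible comparator.

Pandit et al. (2026) also choose the price from the current predictions and mix two neighboring distributions. Their rule aims at a known budget and needs a known Slater margin. Ours compares prices with one another, in the spirit of Lepskii (1991).

**Ranked objectives.** Our benchmark ranks violation ahead of reward. With one context and known rewards, this is closely related to bandits with cost subsidy. For that problem, Sinha et al. (2021) prove the rate $\tilde\Theta(K^{1/3}T^{2/3})$ using explore-then-commit. The exponent $2/3$ in that special case, and the conflict behind one block of our lower bound, are theirs. Tekin and Turğay (2018) treat a dominant objective with Hölder-continuous means by partitioning the context space. Neither work covers general function classes or an infeasibility budget.

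**Lower-bound tools.** Uniformly random advice appears in Kale (2014), and truncated second moments are standard in testing (Ingster and Suslina, 2003). Chase et al. (2025) establish the sharp dependence on $K$ and $N$ for unconstrained bandits with expert advice.

### A.1 Comparison with Related Works

All rows allow adversarial contexts, and constants are omitted.

| Result | Assumption | Regret | Violation (excess in our rows) |
|---|---|---|---|
| Sarkar–Sinha | feasible | $\sqrt K\,T^{3/4}U^{1/4}$ | $\sqrt K\,T^{3/4}U^{1/4}$ |
| Sarkar–Sinha | costs $\ge0$, known $B$ | $\sqrt{KUT}$ | $\tilde O(\sqrt{KUT})+B\log T$ |
| Pandit et al. | known margin $\epsilon$ | $\sqrt{KUT}/\epsilon$ | $\sqrt{KUT}$ |
| Theorem 7(a) | none | $R$ | $T\sqrt{KU/R}$ |
| Theorem 7(b) | unknown modulus $\omega$ | $R$ | $\sqrt{KUT}+Ts_\omega$ |
| Theorem 7(d) | known $B$ | $R$ | $\ell B+\sqrt{\ell KUT}$ |

The second row competes with the best policy of total cost at most $B$, which is a stronger benchmark than ours. Theorem 7(d) improves its logarithm for the least-violating benchmark only.

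## Appendix B: A Known Infeasibility Budget

Once the violation in a phase clearly exceeds $B$, most of it must be excess violation. Inequality (11) then certifies a reward surplus, which can fund a larger regret allowance in the next phase. Set
$$\rho=2+\frac{\ell B^2}{KUT},\qquad n=\lceil T/\ell\rceil,\qquad R_1=\frac{Rn}{T},\qquad W=B+106\sqrt{\rho KUn}.$$
Since $\ell\le T$, we have $R/\ell\le R_1\le\min\{R,2R/\ell\}$.

> **Algorithm 2.** In phase $i$, run Algorithm 1 with $\gamma=R_i/U$ and $\eta=R_i/(Kn)$. The oracle is never restarted.
>
> - The phase ends *successfully* as soon as its sum of $\hat G_t(p_t)$ reaches $W$. Then set $R_{i+1}=\rho R_i$.
> - Otherwise it ends after $n$ rounds or at the horizon. Then set $R_{i+1}=\max\{R_i/2,R_1\}$.

**Proof of Theorem 7(d).** Let $\mathrm{Reg}_i$ and $V_i$ be the regret and excess violation of phase $i$. Let $A_i$ be its sum of $5\mathcal E_t(p_t)/\eta$. We always have $\eta\ge R/(KT)$, so $\sum_iA_i\le5R$. Summing (6) over the phase and optimizing $\theta$ gives
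$$\mathrm{Reg}_i-A_i\le6R_i-\frac{R_iV_i^2}{904\,KUn}.$$

By (2), the sums of $G_t(p_t)$ and $\hat G_t(p_t)$ over a phase differ by at most $\sqrt{nU}$. Hence every phase has $V_i\le W+1+\sqrt{nU}$.

A successful phase has $V_i\ge W-B-\sqrt{nU}\ge105\sqrt{\rho KUn}$, and therefore
$$\mathrm{Reg}_i-A_i\le6R_i-12\rho R_i\le12(R_i-R_{i+1}).$$
An unsuccessful phase has $R_{i+1}\le(R_i+R_1)/2$, and therefore
$$\mathrm{Reg}_i-A_i\le6R_i\le12(R_i-R_{i+1})+6R_1 .$$
There are at most $\lceil T/n\rceil\le\ell$ unsuccessful phases. Let $R_{\rm end}$ be the allowance after the last update. Telescoping gives
$$\mathsf{Regret}_T\le5R+12R_1+6\ell R_1-12R_{\rm end}\le29R-12R_{\rm end}.$$
This proves the regret bound. Since $\mathsf{Regret}_T\ge-2T$, it also shows that $R_{\rm end}\le3T$.

If $S$ phases are successful, then $R_{\rm end}\ge(R/\ell)\rho^S2^{-\ell}$. By (12) and $\rho\ge2$,
$$\rho^S\le3\ell\,2^\ell\,T/R\le\rho^{4\ell}.$$
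So there are at most $5\ell$ phases. Finally, $\rho KUn\le4KUT/\ell+2B^2$, so each phase has $V_i=O(B+\sqrt{KUT/\ell})$. ∎

## Appendix C: Lower Bounds

Label the arms $0,1,\dots,k$, where $k=K-1\ge2$. Fix an integer $J\ge1$ with $U\ge100J\ln T$, and put
$$n=\lfloor T/J\rfloor,\qquad H=\lceil N^{1/(2J)}\rceil .$$
The hypotheses of Theorem 8 imply $T\ge R\ge KU$. Hence $n\ge T/(2J)$, $(H+1)^J\le N$ and $H\ge T^{50}\ge\max\{(KT)^4,30^{16}\}$.

Choose $\delta,m>0$ and define $u_j=\frac Rm\big(1+\frac nm\big)^{j-1}$. We require
$$\delta\le\frac12,\qquad m\le\frac n2,\qquad m\delta^2\le\frac{KU}{128J},\qquad u_J\le1. \tag{13}$$

**Contexts and rewards.** Time is divided into $J$ blocks of $n$ rounds. In block $j$ the context is $(j,\xi_t)$, where the $\xi_t$ are independent and uniform on $[k]^H$. Arm $0$ has deterministic reward $u_j$, and the other arms have reward $0$. Leftover rounds use a dummy context with zero rewards and costs.

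**Costs.** Costs in the blocks take values $\pm1$. Their means are indexed by $(h_1,\dots,h_J)\in\{0,\dots,H\}^J$, so $|\mathcal G|\le N$. Arm $0$ always has mean cost $\delta$.

- If $h_j=0$, every arm has mean cost $\delta$ in block $j$. The block is infeasible, and the benchmark plays arm $0$.
- If $h_j\ge1$, arm $a\in[k]$ has mean cost $\frac{\delta k}{k-1}\mathbf 1\{a\ne\xi_t(h_j)\}$. The block is feasible. The benchmark plays arm $\xi_t(h_j)$ and earns $0$.

**Instances.** The *feasible instances* have all $h_j\ge1$. An instance of *type $j$* has $h_1,\dots,h_{j-1}\ge1$ and $h_j=0$, and shows only dummy contexts after block $j$. It has $\sum_tb_t=n\delta$.

**Proposition 9.** Assume (13). Suppose a learner has $\mathsf{Regret}_T\le R$ with probability at least $0.9$ on every instance of every type. Then on some feasible instance, $\mathsf{ECV}_T\ge Jn\delta/4$ with probability at least $0.6$.

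*Proof.* Let $Z_j$ be the sum of $1-p_t(0)$ over block $j$. On an instance of type $j$,
$$\mathsf{Regret}_T\ge u_jZ_j-n\sum_{i<j}u_i=u_j(Z_j-m)+R .$$
So $Z_j\le m$ with probability at least $0.9$ on such an instance.

Now draw $h_1,\dots,h_J$ independently and uniformly from $[H]$. Apply Lemma 11 to block $j$, treating the earlier blocks as part of the learner's random seed. Its hypothesis holds because $\ln H\ge U/(2J)$. It gives $\Pr(Z_j\le m)\ge0.8$ on the random feasible instance.

By Markov's inequality, with probability at least $0.6$, at least half of the blocks have $Z_j\le m$. Each such block contributes at least $(n-m)\delta\ge n\delta/2$ to $\mathsf{ECV}_T$. Some fixed choice of $h_1,\dots,h_J$ attains this probability. ∎

**Proof of Theorem 8(a).** If $\ell\le12$, take $J=1$, $m=R$ and $\delta=\min\{B/T,\frac1{12}\sqrt{KU/R}\}$. Then (13) holds and $n\delta\le B$. Moreover,
$$T\delta/4\ge\tfrac1{48}\min\{\ell B,\,T\sqrt{KU/R}\}.$$

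Now let $\ell\ge13$. Put $x=B^2/(KUT)\ge1$ and $\sigma=2+(\ell-1)x$. Minimality of $\ell$ gives $\sigma^{\ell-1}<T/R$. Take
$$J=\Big\lfloor\frac{\ell-1}{12}\Big\rfloor\ge\frac{\ell}{24},\qquad \delta=\frac{JB}{T},\qquad m=\frac{KU}{128J\delta^2}.$$
Then $B/2\le n\delta\le B$ and $64J^2x\le n/m\le128J^2x$. In particular $m\le n/2$. Since $144J^2x\le\sigma^2\le T/R$, we also have
$$\delta^2=\frac{J^2xKU}{T}\le\frac{KU}{144R}\le\frac1{144},$$
$$u_J\le\frac Rn\Big(1+\frac nm\Big)^J\le\frac{2JR}{T}\sigma^{2J}\le\frac RT\sigma^{2J+1}\le1 .$$
So (13) holds, and Proposition 9 gives $\mathsf{ECV}_T\ge JB/8\ge\ell B/192$. ∎

**Proof of Theorem 8(b).** Write $s=s_\omega$. Monotonicity of $\omega$ gives $Rs^2/(KU)\le\omega(s)\le2$, so $s\le\sqrt2$. Take $J=1$, $\delta=s/128$ and $m=128KU/s^2$. The hypothesis on $s$ gives $m\le T/2$. By concavity,
$$u_1=R/m\le\omega(s)/128\le\min\{1,\omega(\delta)\}.$$
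Thus (13) holds.

On the infeasible instance, $r_t(p)\ge0$ for all $p$. On a feasible instance,
$$-r_t(p)=u_1p(0)\le\omega(\delta p(0))\le\omega(v_t(p)).$$
So every instance has modulus $\omega$, and Proposition 9 gives the bound. ∎

When $J=1$, the contexts in this construction are i.i.d.

## Appendix D: Extension to Conflicting Resources

With several resources, one may want a separate guarantee for each. In this section the norm is Euclidean. The budgets that make round $t$ feasible form the closed convex set
$$\mathcal T_t=\{\tau\in\mathbb R^d_+:\ \bar g_t(p)\le\tau\text{ for some }p\in\Delta_K\}.$$
A relaxation rule picks $\tau_t\in\mathcal T_t$. The benchmark maximizes $F_t$ subject to $\bar g_t(p)\le\tau_t$, and the learner's violation is
$$V=\max_i\sum_t\big(\bar g_{t,i}(p_t)-\tau_{t,i}\big)_+ .$$
The least-squares rule below gives the closest feasible problem of Chiche and Gilbert (2016).

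**Theorem 10.** Let $\sqrt{KUT}\le R\le T/2$. The upper bounds below hold for every $d$, on the event (1), with regret at most $11R$. The lower bounds hold for $d=2$, with constant probability, for every learner whose regret is at most $R$ with probability $0.9$ on each instance. They assume $K\ge3$ and use classes of size at most $N$, where $U=\ln N\ge100\ln T$.

**(a) Uniform relaxation.** If $\tau_t$ is the least multiple of $(1,\dots,1)$ in $\mathcal T_t$, the optimal $V$ is $\Theta(T(KU/R)^{1/2})$.

**(b) Least squares.** If $\tau_t$ is the point of $\mathcal T_t$ of least norm, the optimal $V$ is $\Theta(T(KU/R)^{1/4})$.

**(c) Priorities.** If $\tau_t$ is the lexicographically least point of $\mathcal T_t$, the optimal $V$ is $\Theta(T)$.

Balancing $R$ and $V$ gives the exponents $2/3$, $4/5$ and $1$.

*Proof.* **(a)** For the upper bound, apply Theorem 7(a) with $\psi(u)=\max_i(u_i)_+$. For the lower bound, apply Theorem 8(a) with $B=T$, replacing each cost $y$ by $(y/2,y/2)$.

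**(b)** Take $\psi(u)=\|u_+\|$. Then $b_t=\|\tau_t\|$, and $G_t(p)=b_t$ exactly when $\bar g_t(p)\le\tau_t$. So the benchmark is that of Definition 2. The point $z_t=\bar g_t(p_t)_+$ lies in $\mathcal T_t$, and $\tau_t$ is the projection of the origin onto $\mathcal T_t$. Hence
$$\|z_t-\tau_t\|^2\le\|z_t\|^2-\|\tau_t\|^2\le2v_t(p_t).$$
Thus $V\le\sqrt{2T\,\mathsf{ECV}_T}$, and Theorem 7(a) gives the upper bound.

For the lower bound, use Appendix C with $J=1$, $m=R$ and $\delta=\frac1{12}\sqrt{KU/R}$. Replace the cost $y$ of arm $a$ by
$$\tfrac14\Big(1+y+\sqrt\delta\,\mathbf 1\{a\ne0\},\ \ 1+y-\sqrt\delta\,\mathbf 1\{a\ne0\}\Big).$$
This vector lies in the unit ball and carries the same information as $y$. If $p$ has original mean cost $\bar y$ and $\phi=1-p(0)$, then $8G_t(p)^2=(1+\bar y)^2+\delta\phi^2$.

When $h_1=0$, only arm $0$ minimizes this expression, so the regret equals $Z_1$. By Lemma 11, some $h_1\ge1$ then has $Z_1\le R$ with probability at least $0.8$.

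For $h_1\ge1$ we have $\bar y\ge\delta(1-\phi)$, and so
$$8G_t(p)^2\ge1+\delta+\delta(1-\phi)^2\ge1+\delta .$$
Arm $\xi_t(h_1)$ attains the value $1+\delta$. Therefore $\tau_t=\frac14(1+\sqrt\delta,\,1-\sqrt\delta)$. The second budget is exceeded by at least $\sqrt\delta\,p_t(0)/4$ on round $t$. On the event $Z_1\le R$, this gives $V\ge T\sqrt\delta/8$.

**(c)** Use a single context. Arm $a$ has reward $\mathbf 1\{a\ne0\}$ and cost $\frac12(y,\mathbf 1\{a\ne0\})$, where $y=\pm1$. Put $\delta=1/(5T)$ and $Z=\sum_t(1-p_t(0))$.

In the first instance, $y$ has mean $\delta$ on arm $0$ and mean $0$ on the other arms. The regret is $T-Z$, so $Z\ge T/2$ with probability at least $0.9$.

In the second instance, $y$ has mean $\delta$ on every arm. Then $\tau_t=(\delta/2,0)$ and $V=Z/2$. The two laws are within $T\delta/2=0.1$ in total variation. So $V\ge T/4$ with probability at least $0.8$. ∎

## Appendix E: An Auxiliary Lemma

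Consider one block of $n\le T$ rounds from Appendix C. Let $P_h$ be the law of the learner's seed and the interaction when the block's index is $h$. Put $\bar P=\frac1H\sum_{h=1}^HP_h$, $\phi_t=1-p_t(0)$ and $Z=\sum_t\phi_t$.

**Lemma 11.** If $\delta\le1/2$, $H\ge\max\{(KT)^4,30^{16}\}$ and $m\delta^2\le K\ln H/64$, then
$$\bar P(Z\le m)\ge P_0(Z\le m)-0.1 .$$

*Proof.* Force the learner to play arm $0$ from the first round on which $\sum\phi_t$ would exceed $m$. Let $E$ be the event that no forcing occurs. Under each law, $E$ has the probability that $\{Z\le m\}$ had originally. We may therefore assume $\sum_t\phi_t\le m$ always, and compare the probabilities of $E$. All expectations below are under $P_0$.

*Likelihood ratios.* Put $e_t(h,0)=0$, and for $a\in[k]$ put
$$e_t(h,a)=\frac{\delta k}{k-1}\Big(\frac1k-\mathbf 1\{\xi_t(h)=a\}\Big).$$
This is the difference between the mean costs under $P_h$ and $P_0$. For fixed $a\in[k]$, these variables are independent across $h$ and independent of the past. They have mean $0$, variance $\delta^2/(k-1)$ and absolute value at most $\delta$.

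Let $y_t$ be the observed cost and $z_t=(y_t-\delta)/(1-\delta^2)$. Given the past, $\xi_t$ and $a_t$, the variable $z_t$ has mean $0$ and variance at most $4/3$. The likelihood ratio of $P_h$ to $P_0$ is
$$\Lambda_t(h)=\prod_{s\le t}\big(1+e_s(h,a_s)z_s\big).$$
Let $M=H^{1/8}$, and let $X_t(h)$ be this process stopped when it first exceeds $M$. Then
$$X_t(h)-X_{t-1}(h)=w_t(h)\,e_t(h,a_t)\,z_t,\qquad w_t(h)=X_{t-1}(h)\mathbf 1\{X_{t-1}(h)\le M\}.$$

*The average stays near one.* The process $\bar X_t=\frac1H\sum_hX_t(h)$ is a martingale. Bound the term for $a_t$ by the sum over all arms, and use independence across $h$:
$$\mathbb E(\bar X_n-1)^2\le\frac43\sum_{t}\sum_{a\in[k]}\mathbb E\Big(\frac1H\sum_hw_t(h)e_t(h,a)\Big)^2\le\frac{nkM^2}{H}\le H^{-1/2}.$$

*Little mass is stopped.* Put $S_t=\frac1H\sum_hX_t(h)^2$ and $\nu=\frac{4\delta^2}{3(k-1)}$. For $a\in[k]$, let
$$D_t(a)=\frac1H\sum_hw_t(h)^2\Big(e_t(h,a)^2-\frac{\delta^2}{k-1}\Big).$$
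Given the past, this is an average of independent centered terms. Hence $\mathbb E|D_t(a)|\le M^2\delta^2/\sqrt H$. Moreover,
$$\mathbb E[S_t\mid\text{past},\xi_t]\le(1+\nu\phi_t)S_{t-1}+\frac43\sum_{a\in[k]}|D_t(a)| .$$
Multiply by $\exp(-\nu\sum_{s\le t}\phi_s)$, which is determined by the past and $\xi_t$. Take expectations and sum over $t$. Since $\sum_t\phi_t\le m$, we obtain
$$\mathbb ES_n\le e^{\nu m}\Big(1+\frac{nkM^2}{\sqrt H}\Big)\le2H^{1/16}.$$
The last step uses $k-1\ge K/3$, which gives $\nu m\le\frac1{16}\ln H$.

*Conclusion.* We have $\Lambda_n(h)\ge X_n(h)-X_n(h)^2/M$. Indeed, either $X_n(h)=\Lambda_n(h)$, or the process has stopped and the right side is negative. Therefore
$$\bar P(E)=\mathbb E\Big[\mathbf 1_E\,\frac1H\sum_h\Lambda_n(h)\Big]\ge P_0(E)-\mathbb E|\bar X_n-1|-\frac{\mathbb ES_n}{M}\ge P_0(E)-3H^{-1/16}.$$
Since $H\ge30^{16}$, the last term is at most $0.1$. ∎
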